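\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\<{\langle}
\def\>{\rangle}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\bx{\boldsymbol{x}}
\def\bb{\boldsymbol{b}}
\def\bs{\boldsymbol{\sigma}}
\def\bt{\boldsymbol{\tau}}
\def\bw{\boldsymbol{w}}
\def\be{\boldsymbol{e}}
\def\eps{\varepsilon}
\def\OPT{\mathrm{OPT}}
\def\SA{\mathrm{SA}}
\def\CLP{\mathrm{CLP}}
\def\SOS{\mathrm{SOS}}
\def\PSOS{\mathrm{PSOS}}
\def\Err{\mathrm{Err}}

\title{Contiguous Regions in Linear and Semidefinite\\
Programming Hierarchies for Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex hierarchies for Maximum A posteriori Probability (MAP) inference on $n$ variables have size $n^{\Theta(d)}$ at level $d$. Generalized belief propagation and Partial Sum-Of-Squares (PSOS) relaxations avoid this cost by keeping only contiguous regions of the graph. We study how much accuracy is lost.

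For linear programs the loss can be made arbitrarily small. For every pairwise model with a finite domain, on any graph, connected regions of $(d/\eps)^{O(d)}$ vertices match level $d$ of the Sherali-Adams hierarchy, up to $\eps$ times the total interaction strength. For $d\ge4$ and small $\eps$, some graphs require regions of size $(1/\eps)^{\Omega(d)}$. When degrees and potentials are bounded, each fixed level is therefore matched within $\eps n$ by a program of linear size, whose value can be estimated from a constant number of vertices. We also identify the limiting value of the hierarchy ($n\to\infty$, then $d\to\infty$) on every locally convergent sequence of bounded-degree models with finitely many types of potentials.

For semidefinite programs the analogous statement is false. On some binary models of maximum degree six, PSOS of any degree, with all regions of diameter $c\log n$, is worse than the full degree-four relaxation by $\Omega(n)$. On the other hand, if regions have bounded size and overlap, every local maximum of the rank-$r$ Burer-Monteiro form of PSOS is within relative error $O(1/r)$ of the PSOS optimum.
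\end{abstract}

\section{Introduction}

A pairwise graphical model consists of a graph $G=(V,E)$ on $n$ vertices, a finite domain $\cX$, and potentials $\theta_i:\cX\to\reals$ and $\theta_{ij}:\cX\times\cX\to\reals$. MAP inference is the problem
\begin{align}
\OPT=\max_{\bx\in\cX^V}U(\bx),\qquad
U(\bx)=\sum_{(i,j)\in E}\theta_{ij}(x_i,x_j)+\sum_{i\in V}\theta_i(x_i).
\end{align}
It is NP-hard, and the standard upper bounds on $\OPT$ come from two hierarchies of convex relaxations. The Sherali-Adams hierarchy \cite{SA} uses linear programming (LP), and the Sum-Of-Squares (SOS) hierarchy \cite{Las,Par} uses semidefinite programming (SDP). At level $d$, both have decision variables for every set of at most $d$ vertices, however far apart these vertices lie in $G$.

Methods that run on large models discard most of these variables. Generalized belief propagation (GBP), and the LP associated with it, use a family of contiguous sets called regions \cite{YFW,WJ}. If degrees and region sizes are bounded, there are $O(n)$ such sets. Erdogdu, Deshpande and Montanari \cite{EDM} applied the same restriction to SOS. They solved the resulting Partial SOS (PSOS) relaxation at constant rank with the method of Burer and Monteiro \cite{BM}, and reached models with $10^4$ variables. Their tightness theorem concerns zero-field models without a $K_5$ minor, and needs every chordless cycle to lie in a region. The use of small contiguous regions, and of constant rank, rests on experiments.

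This leaves a question for both hierarchies: \emph{can contiguous regions, of size independent of $n$, do the work of a full level?} They cannot do so exactly. Three levels of Sherali-Adams detect a frustrated cycle of any length, while small connected regions miss a long one. More strongly, exact Sherali-Adams refutations at level $d$ can require size $n^{\Omega(d)}$ \cite{ALN}. We therefore allow a small error per edge.

For LPs, a positive answer was known under opposite assumptions on the graph. If deleting a small fraction of the interactions leaves bounded components, as on grids, contiguous regions approximate $\OPT$ itself. On suitable sparse graphs of large girth, Sherali-Adams barely improves on the basic LP \cite{FK,CMM,GT}. We show that no assumption on the graph is needed. Our contributions are as follows.

\medskip
\noindent{\bf Locality of the Sherali-Adams hierarchy.}
Our main result is that connected regions of size $(d/\eps)^{O(d)}$ match level $d$ on every pairwise model, up to $\eps$ times the total interaction strength, cf.\ Section~\ref{sec:lp}. We prove a lower bound $(1/\eps)^{\Omega(d)}$ for $d\ge4$ and small $\eps$, on graphs of large degree. Distant vertices thus save an exponential factor in the level, but the two LP hierarchies have the same power up to small additive error.

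\medskip
\noindent{\bf The value of the hierarchy on sparse graphs.}
Consider a locally convergent sequence of bounded-degree models, with potentials from a finite set. As $n\to\infty$ and then $d\to\infty$, the Sherali-Adams value per vertex converges to the best value of an invariant random configuration on the limit graph, cf.\ Section~\ref{sec:limit}. The limit graph need not be a tree.

\medskip
\noindent{\bf Failure of locality for SOS.}
We construct binary models of maximum degree six on which PSOS of any degree, with regions of diameter up to $c\log n$, is worse than SOS of degree four by $\Omega(n)$, cf.\ Section~\ref{sec:sdp}. In the worst case, the analogy between GBP and PSOS breaks down.

\medskip
\noindent{\bf Optimization algorithms.}
For bounded degrees and potentials, a constant number of message passing rounds yields an upper bound on $\OPT$ that matches any fixed Sherali-Adams level within $\eps n$, cf.\ Section~\ref{sec:local}. For PSOS with regions of bounded size and overlap, all local maxima at rank $r$ have relative error $O(1/r)$, cf.\ Section~\ref{sec:rank}.

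\medskip
The constants in our positive results are large. They do not account for the exact solutions observed in \cite{EDM} with triangular regions and rank ten.

\section{Relaxations with Contiguous Regions}

Let $\cR$ be a family of subsets of $V$ that includes every vertex and every edge. \emph{Beliefs} on $\cR$ are probability distributions $b_R$ on $\cX^R$, one for each $R\in\cR$. We write $b_R|_S$ for the marginal on $S\subseteq R$. The associated relaxation is
\begin{align}\tag{LP}
\underset{\bb}{\mbox{maximize}}&\quad U(\bb)=\sum_{(i,j)\in E}\E_{b_{ij}}[\theta_{ij}]+\sum_{i\in V}\E_{b_i}[\theta_i],\\
\mbox{subject to}&\quad b_R|_{R\cap R'}=b_{R'}|_{R\cap R'}\qquad\forall R,R'\in\cR.\nonumber
\end{align}
For $d,k\ge2$, the Sherali-Adams relaxation $\SA(d)$ uses all sets of at most $d$ vertices. The \emph{contiguous LP} $\CLP(k)$ uses all connected sets of at most $k$ vertices. The same symbols denote the optimal values, so that
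\[
\OPT\le\SA(k)\le\CLP(k).
\]
One may prefer to impose consistency only between nested connected regions. This costs at most a factor of two in $k$, because two connected sets that meet have a connected union.

We measure errors against the total interaction strength
\[
W=\sum_{(i,j)\in E}\big(\max\theta_{ij}-\min\theta_{ij}\big).
\]

\subsection{Approximation guarantees}\label{sec:lp}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\eps\in(0,1)$ and $k\ge d\,(16d/\eps^2)^d$. For any graph, any finite domain and any $\bb$ feasible for $\CLP(k)$, there are $p\in[0,\eps]$ and $\bb'$ feasible for $\SA(d)$ such that
\begin{align}\label{eq:damped}
b'_i=b_i\quad\forall i\in V,\qquad
b'_{ij}=(1-p)\,b_{ij}+p\,b_i\otimes b_j\quad\forall(i,j)\in E.
\end{align}
Consequently, for all potentials,
\begin{align}\label{eq:sandwich}
\SA(k)\le\CLP(k)\le\SA(d)+\eps W.
\end{align}
\end{theorem}

The region size does not depend on $n$, on the degrees or on $|\cX|$. If the maximum degree is $\Delta$, there are at most $n(e\Delta)^k$ regions. For fixed $d,\eps,\Delta,|\cX|$, an LP of size $O(n)$ therefore replaces one of size $\Theta(n^d)$.

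The theorem also produces integrality gaps. For example, suppose that $G$ has no odd cycle shorter than $2k$. The uniform distributions on the two proper two-colorings of each region are then consistent. Hence $\SA(d)$ gives Max-Cut a value of at least $(1-\eps)|E|$, whatever the short even cycles of $G$ may be.

The proof, in Appendix~\ref{app:main}, splits each $d$-set at random into blocks of bounded diameter and samples the blocks independently. The splitting must be consistent from one $d$-set to another. This scheme, and its implementation by local Euclidean embeddings, come from the lower bounds of Charikar, Makarychev and Makarychev \cite{CMM} and Ghosh and Tulsiani \cite{GT}. Their embeddings rely on large girth and local sparsity. We replace them by a theorem of Deza and Maehara \cite{DM} that applies to every metric. This step causes the exponential dependence on $d$, which cannot be avoided.

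\begin{theorem}\label{thm:lower}
Let $d\ge4$, $m=\lfloor d/2\rfloor$ and $j\ge2$. There is a model with $\cX=\{+1,-1\}$, $\theta_i=0$ and edge potentials $\pm x_ux_v$, such that
\begin{align}\label{eq:lower}
\CLP(2^{j-1})\ge\SA(d)+\frac13\Big(1-\frac1m\Big)^j\,W.
\end{align}
In particular, if $0<\eps<1/3$ and $\CLP(k)\le\SA(d)+\eps W$ holds for all binary models, then $k\ge\frac14(3\eps)^{-d/8}$.
\end{theorem}

For $d\ge4$ and $\eps\le1/(4d)$, the smallest sufficient region size is thus $(1/\eps)^{\Theta(d)}$. For fixed small $\eps$, a factor $\log d$ in the exponent remains open. The degrees of our examples grow with $d$ and $j$. The proof is in Appendix~\ref{app:lower}.

\subsection{Large sparse graphs}\label{sec:limit}

We recall two notions from \cite{BS,AL}, treating potentials as marks on the graph. A sequence of models \emph{converges locally} to a random rooted model $(G,o)$ if, for every radius, the marked ball around a uniform vertex converges in law to the ball around $o$. A random rooted marked graph is \emph{unimodular} if it satisfies the mass-transport principle
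\[
\E\sum_vf(G,o,v)=\E\sum_vf(G,v,o)
\]
for all nonnegative measurable isomorphism-invariant $f$. Define
\begin{align}\label{eq:ustar}
U_*=\sup\ \E\Big[\theta_o(x_o)+\frac12\sum_{v\sim o}\theta_{ov}(x_o,x_v)\Big].
\end{align}
The supremum is over unimodular $(G,o,\bx)$, with $\bx\in\cX^{V(G)}$, in which $(G,o)$ has the given law.

\begin{theorem}\label{thm:limit}
Consider models with $n\to\infty$ vertices, uniformly bounded degrees, a common finite domain, and potentials from a fixed finite set. If they converge locally to $(G,o)$, then
\[
\lim_{d\to\infty}\liminf_{n\to\infty}\frac{\SA(d)}{n}
=\lim_{d\to\infty}\limsup_{n\to\infty}\frac{\SA(d)}{n}=U_*.
\]
\end{theorem}

See Appendix~\ref{app:limit} for the proof. If $\OPT/n$ converges, then constant levels of the hierarchy approximate it arbitrarily well if and only if its limit equals $U_*$.

\subsection{Partial Sum-Of-Squares relaxations}\label{sec:sdp}

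Now let $\cX=\{+1,-1\}$ and $U(\bx)=\sum_{(i,j)\in E}\theta_{ij}x_ix_j+\sum_i\theta_ix_i$. Let $\cR$ be a \emph{covering}, meaning that each vertex and each edge lies in some region. For even $d\ge2$, the relaxation $\PSOS(d;\cR)$ has a unit vector $\bs_S$ for every subset $S$ of a region with $|S|\le d/2$:
\begin{align}\tag{PSOS}
\underset{\bs}{\mbox{maximize}}&\quad\sum_{(i,j)\in E}\theta_{ij}\<\bs_i,\bs_j\>+\sum_{i\in V}\theta_i\<\bs_i,\bs_\emptyset\>,\\
\mbox{subject to}&\quad\<\bs_S,\bs_T\>=\<\bs_{S'},\bs_{T'}\>\quad
\mbox{if }S\triangle T=S'\triangle T'\mbox{ and }S,T,S',T'\subseteq R\in\cR.\nonumber
\end{align}
The case $d=4$ is the relaxation of \cite{EDM}, and $\cR=\{V\}$ gives $\SOS(d)$. All vectors live in one space, so PSOS retains a global semidefinite constraint even when its regions are small. This does not suffice for an analogue of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sdp}
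There are absolute constants $c,C>0$ and, for infinitely many $n$, a binary model on $n$ vertices, with maximum degree at most $6$ and coefficients bounded by $C$, such that $\SOS(16)=\OPT$ and
\[
\PSOS(d;\cR)\ge\SOS(4)+\frac n{12}
\]
for every even $d$ and every covering $\cR$ whose regions have diameter at most $c\log n$ in $G$.
\end{theorem}

The construction, in Appendix~\ref{app:sdp}, places pairs of contradictory parity checks far apart and ties their variables together by expanders. The semidefinite constraint forces the copies of each variable to agree. No small region contains both checks of a pair, and PSOS cannot deduce that products of the copies agree as well.

\section{Optimization Algorithms}

\subsection{Matching Sherali-Adams by local computation}\label{sec:local}

\begin{theorem}\label{thm:local}
Fix $d\ge2$, $\eps\in(0,1)$, $\Delta\ge1$ and a finite domain. There are a radius $t$ and a bounded function $h$ such that every model with degrees at most $\Delta$ and potentials in $[-1,1]$ satisfies
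\[
\OPT\le\sum_{i\in V}h\big(B_t(i)\big)\le\SA(d)+\eps n.
\]
Here $B_t(i)$ is the rooted ball of radius $t$ with its potentials. Each value of $h$ takes a bounded number of arithmetic operations and comparisons.
\end{theorem}

The sum can be evaluated in $O(n)$ operations. By Hoeffding's inequality, it can also be estimated within $\eps n$, with probability $0.99$, from a number of sampled balls that does not depend on $n$. Local algorithms for sparse LPs are well known \cite{KMW}, and Yoshida \cite{Yos} used them to match the basic LP in constant time. Theorem~\ref{thm:main} is what extends this to every level. The proof is in Appendix~\ref{app:local}.

\subsection{Solving PSOS at constant rank}\label{sec:rank}

The Burer-Monteiro form of PSOS restricts all vectors to $\reals^r$. General guarantees for this method take $r$ of the order of the square root of the number of constraints, and assume a smooth feasible set \cite{BVB}. For $\SOS(2)$, the feasible set is a product of spheres, and constant rank gives a small relative error \cite{Mon,MMMO}. The feasible set of PSOS can be singular, but the same conclusion holds.

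Let $\cS$ be the family of nonempty sets that index vectors of $\PSOS(d;\cR)$. Call $S,T\in\cS$ \emph{linked} if $S\cup T$ lies in a region. Let $D$ be the largest number of sets linked to a given set, itself included. Then $D$ is bounded whenever the regions have bounded size and each vertex is in boundedly many regions.

\begin{theorem}\label{thm:rank}
If $r\ge12D^2+2$, every local maximum of $\PSOS(d;\cR)$ over vectors in $\reals^r$ has value at least
\[
\Big(1-\frac{12D^2}{r-1}\Big)\,\PSOS(d;\cR).
\]
\end{theorem}

No genericity or constraint qualification is assumed. The theorem concerns local maxima, and does not bound the time needed to reach one. The proof is in Appendix~\ref{app:rank}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following embedding theorem.

\begin{theorem}[Deza and Maehara \cite{DM}]\label{thm:dm}
If $(T,\rho)$ is a metric space on $m$ points and $0<\alpha\le0.72/m$, then $(T,\rho^\alpha)$ embeds isometrically in a Euclidean space.
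\end{theorem}

\begin{lemma}\label{lem:partition}
Let $L=(16d/\eps^2)^d$. On any graph, one can assign to each $T\subseteq V$ with $|T|\le d$ a probability distribution $\pi_T$ on partitions of $T$, such that:
\begin{enumerate}
\item[(i)] for $S\subseteq T$, a sample from $\pi_T$ restricted to $S$ has law $\pi_S$;
\item[(ii)] almost surely, vertices in the same block are at graph distance at most $L$;
\item[(iii)] the two ends of each edge are separated with the same probability $p\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $a=2\sqrt d/\eps$, so that $L=(2a)^{2d}$. We first partition $\reals^d$ by random balls, as in \cite{CCGGP}. Take a Poisson process of unit intensity on $\reals^d\times[0,\infty)$, and view its points as centers with arrival times. Assign each point of $\reals^d$ to the earliest center within distance $a$. The law of this partition is invariant under isometries, and each part has diameter at most $2a$.

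Consider two points at distance one, with balls $B,B'$ of radius $a$ around them. They are separated exactly when the earliest center in $B\cup B'$ lies in $B\triangle B'$. Each line parallel to the segment between the points meets $B\setminus B'$ in length at most one. Writing $\omega_d$ for the volume of the unit ball, we obtain
\[
p=\frac{\mathrm{vol}(B\triangle B')}{\mathrm{vol}(B\cup B')}
\le\frac{2\,\omega_{d-1}a^{d-1}}{\omega_d\,a^d}\le\frac{2\sqrt d}{a}=\eps.
\]

Let $\rho(i,j)=\min\{\mathrm{dist}_G(i,j),L+1\}$, a metric on $V$. For $|T|\le d$, Theorem~\ref{thm:dm} embeds $(T,\rho^{1/(2d)})$ isometrically in $\reals^d$. Let $\pi_T$ be the law of the partition induced on the image. Any two such embeddings differ by an isometry of $\reals^d$, so $\pi_T$ does not depend on the embedding. An embedding of $T$ restricts to one of $S$, which proves (i). Two vertices in a block have $\rho^{1/(2d)}\le2a$, that is $\rho\le L$, which proves (ii). The ends of an edge are embedded at distance one, which proves (iii).
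\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $C$ has at most $d$ vertices, at pairwise distance at most $L$. Joining one of them to the others by shortest paths places $C$ in a connected set of at most $1+(d-1)L\le k$ vertices. Let $b_C$ be the marginal on $C$ of the belief of any region containing $C$. By feasibility of $\bb$, this does not depend on the region, and $b_C|_{C'}=b_{C'}$ for $C'\subseteq C$. For $|T|\le d$, define
\[
b'_T=\E_{\mathcal P\sim\pi_T}\bigotimes_{C\in\mathcal P}b_C .
\]
This is a well-defined probability distribution by (ii). For $S\subseteq T$, property (i) gives
\[
b'_T|_S=\E_{\mathcal P\sim\pi_T}\bigotimes_{C\in\mathcal P:\,C\cap S\ne\emptyset}b_{C\cap S}=b'_S.
\]
Hence $\bb'$ is feasible for $\SA(d)$, and (iii) gives \eqref{eq:damped}. It follows that $U(\bb')\ge U(\bb)-pW$. Taking $\bb$ optimal proves \eqref{eq:sandwich}.
\end{proof}

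\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Complete bipartite graphs limit the exponent in Theorem~\ref{thm:dm}, see \cite{DM}. We use a graph that contains their metric at every scale. As in \cite{OS}, the only property of Sherali-Adams we need is that a square in few variables has nonnegative expectation.

\medskip\noindent{\bf The model.}
Let $q>m$ be a power of two, so $q\ge4$, and let $\ell=2^j\ge4$. Join two $\ell\times\ell$ matrices over $\mathbb F_q$ if their difference has rank one. Let $G$ be the quotient of this graph by the involution $A\mapsto A+I$. It has no loops or parallel edges, since $I$ has rank greater than two.

Choose a representative $A$ of each vertex $v=\{A,A+I\}$, and put $y_A=x_v$ and $y_{A+I}=-x_v$. The edge represented by $(A,A')$ has potential $y_Ay_{A'}$, which is unchanged when $I$ is added to both matrices. Thus $W=2|E|$.

\medskip\noindent{\bf Contiguous regions.}
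A cycle of $G$ lifts to a walk from some $A$ to either $A$ or $A+I$. The product of its couplings is $-1$ exactly in the second case. Then $I$ is a sum of rank-one matrices, one per edge, so the cycle has length at least $\ell$.

Every connected set of fewer than $\ell$ vertices therefore has exactly two assignments that satisfy all of its edges, and these are opposite. Give each region of size at most $\ell/2$ the uniform distribution on these two assignments. Two regions that meet have a connected union of fewer than $\ell$ vertices, so their beliefs agree. Hence $\CLP(\ell/2)=|E|$.

\medskip\noindent{\bf Sherali-Adams.}
Fix a feasible $\bb$ for $\SA(d)$. Let $f(t)$ be the probability under $\bb$ that $y_A\ne y_{A'}$, averaged over ordered pairs with $\mathrm{rank}(A-A')=t$. Then $U(\bb)=|E|-f(1)W$.

We first show that $f(\ell)\ge1/3$. A uniform invertible matrix $B$ fixes a given nonzero vector with probability $1/(q^\ell-1)$. There are $(q^\ell-1)/(q-1)$ lines through the origin, so $B+I$ is singular with probability at most $1/(q-1)\le1/3$. The remaining invertible matrices form pairs $\{B,B+I\}$. For each pair, exactly one of $y_{A+B}$ and $y_{A+B+I}$ differs from $y_A$. Hence $f(\ell)\ge\frac23\cdot\frac12$.

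Now let $2t\le\ell$, and let $\alpha,\beta$ range over a fixed set of $m$ nonzero field elements. Consider the following matrices, padded with zeros:
\[
A_\alpha=\begin{pmatrix}\alpha I_t&0\\0&\alpha^{-1}I_t\end{pmatrix},\qquad
B_\beta=\begin{pmatrix}0&\beta I_t\\ \beta^{-1}I_t&0\end{pmatrix}.
\]
Each $A_\alpha-B_\beta$ has rank $t$, because $\alpha\alpha^{-1}-\beta\beta^{-1}=0$. The difference of two distinct $A_\alpha$, or of two distinct $B_\beta$, has rank $2t$.

The maps $A\mapsto PAQ+C$, with $P,Q$ invertible, form a group. It acts transitively on the ordered pairs whose difference has a given rank. Let $g$ be a uniform element of this group. Since $2m\le d$, the variables $y_{gA_\alpha},y_{gB_\beta}$ have a joint distribution under $\bb$, and
\begin{align*}
0&\le\E\Big(\sum_\alpha y_{gA_\alpha}-\sum_\beta y_{gB_\beta}\Big)^2\\
&=2m+2m(m-1)\big(1-2f(2t)\big)-2m^2\big(1-2f(t)\big).
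\end{align*}
Rearranging gives $f(t)\ge(1-1/m)f(2t)$. Applying this $j$ times yields $f(1)\ge\frac13(1-1/m)^j$, which proves \eqref{eq:lower}.

For the last assertion, set $a=(m-1)\ln(1/(3\eps))$ and $j=\lceil a\rceil-1$. Then
\[
(1-1/m)^j\ge e^{-j/(m-1)}>3\eps.
\]
If $j\ge2$, then \eqref{eq:lower} forces $k>2^{j-1}\ge2^{a-2}$. If $j\le1$, the bound $k\ge2^{a-2}$ is trivial. Finally, $(m-1)\ln2\ge d/8$ for $d\ge4$.\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

After rescaling, assume that potentials lie in $[-1,1]$ and degrees are at most $\Delta$. In this appendix and in Appendix~\ref{app:local}, implicit constants may depend on $k$, $\Delta$ and $|\cX|$. For beliefs on the regions of $\CLP(k)$ that need not be consistent, let
\[
\Err(\bb)=\sum_{R\cap R'\ne\emptyset}\big\|b_R|_{R\cap R'}-b_{R'}|_{R\cap R'}\big\|_2^2.
\]
The next lemma is a version of the smoothing argument of Raghavendra and Steurer \cite{RS}.

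\begin{lemma}\label{lem:repair}
If $\Err(\bb)\le\delta n$, then $\CLP(k)\ge U(\bb)-O(\delta^{1/4})\,n$.
\end{lemma}

\begin{proof}
We may assume that $\delta>0$ is small. Call a vertex \emph{bad} if it lies in $R\cup R'$ for a pair that contributes more than $\sqrt\delta$ to $\Err(\bb)$. There are at most $2k\sqrt\delta\,n$ bad vertices.

Identify $\cX$ with a cyclic group. For each nonempty subset $T$ of a region, fix a region $R(T)\supseteq T$. To a character with support $T$, assign the coefficient zero if $T$ contains a bad vertex, and its Fourier coefficient under $b_{R(T)}$ otherwise. Assign the coefficient one to the trivial character. Fourier inversion gives real signed measures $b'_R$ of total mass one. They are consistent, since each coefficient depends only on the character.

Let $b''_R$ be the probability distribution obtained from $b_R$ by resampling bad vertices independently and uniformly. If $T\subseteq R$ has no bad vertex, then the pair $R,R(T)$ contributes at most $\sqrt\delta$. Thus $b'_R$ and $b''_R$ differ by $O(\delta^{1/4})$ in each Fourier coefficient, and so in each entry. Mixing all $b'_R$ with the uniform distribution, at a common weight $O(\delta^{1/4})$, makes them nonnegative and keeps them consistent. The objective has changed by $O(\delta^{1/4})n$ in total.
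\end{proof}

We have $W\le\Delta n$. By \eqref{eq:sandwich}, it suffices to prove that
\begin{align}\label{eq:twobounds}
\liminf_{n\to\infty}\frac{\CLP(k)}n\ge U_*\quad\mbox{for every }k,\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}\frac{\CLP(k)}n\le U_*.
\end{align}

\noindent{\bf Lower bound.}
Take $(G,o,\bx)$ as in \eqref{eq:ustar}. Let $\kappa_{G,o}$ be the conditional law of $\bx$ given $(G,o)$, chosen invariant under the automorphisms that fix $o$. By the mass-transport principle, the measure $\E\sum_v\delta_{(G,o,v,\bx)}$ is invariant under exchanging the two roots. Its conditional law of $\bx$ given $(G,o,v)$ is $\kappa_{G,o}$, and by symmetry it is also $\kappa_{G,v}$. So, almost surely, this law does not depend on the root. We denote it by $\kappa_G$.

For $t\ge k$, let $p^t_o$ be the conditional law of $\bx$ on $B_k(o)$, given the graph and potentials in $B_t(o)$. This is a function of the rooted ball, which we extend by the uniform law to balls of probability zero. It defines $p^t_v$ at every vertex of any model. For a region $R$, set
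\[
b^t_R=\frac1{|R|}\sum_{v\in R}p^t_v|_R.
\]
On the limit graph, martingale convergence gives $p^t_o\to\kappa_G|_{B_k(o)}$ almost surely. By unimodularity, the same holds at every vertex. Hence $b^t_R\to\kappa_G|_R$ for every region.

On the finite models, $\Err(\bb^t)/n$ and $U(\bb^t)/n$ are averages of bounded functions of balls of fixed radius. They converge as $n\to\infty$. By bounded convergence, as $t\to\infty$ their limits tend to zero and to the expectation in \eqref{eq:ustar}, respectively. Lemma~\ref{lem:repair} gives the first inequality in \eqref{eq:twobounds}.

\medskip\noindent{\bf Upper bound.}
Let $u$ be the double limit in \eqref{eq:twobounds}, which exists by monotonicity in $k$. Choose models in the sequence, of sizes $n_k\to\infty$, on which $\CLP(k)/n_k\to u$. Choose $t_k\to\infty$ such that balls of radius $t_k$ have at most $k$ vertices. In the $k$-th model, pick a uniform root $o$, and sample $\bx$ on $B_{t_k}(o)$ from optimal beliefs for $\CLP(k)$.

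By compactness, a subsequence converges to some $(G,o,\bx)$. Here $(G,o)$ has the given law, and the expectation in \eqref{eq:ustar} equals $u$.

Let $f$ depend on the marks and values within a fixed distance of an oriented edge. For large $k$, consistency of the beliefs gives
\[
\E\sum_{v\sim o}f(o,v)=\E\sum_{v\sim o}f(v,o).
\]
Indeed, both sides equal $n_k^{-1}$ times the sum, over oriented edges, of the expectation of $f$ under the belief of that edge's neighborhood. The identity passes to the limit. It is called involution invariance, and it is equivalent to unimodularity \cite[Proposition~2.2]{AL}. Hence $u\le U_*$.\qed

\section{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}

We combine the replacement of variables by expanders \cite{PY} with a variant of the vector solutions of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for parity constraints.

\medskip\noindent{\bf A random wiring.}
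There is $\gamma>0$ such that, for infinitely many even $N$, some cubic graph on $N$ vertices has Laplacian spectral gap at least $\gamma$ \cite{HLW}. Fix a large such $N$. For each of three colors, take $N$ copies of this graph. We call the copies \emph{clouds}, and their vertices \emph{sites}.

Take $N^2$ \emph{checks}, grouped into pairs of \emph{twins}. In each pair, one check has sign $s_c=+1$ and the other has sign $-1$. Independently for each color, choose a uniform bijection from the checks to the sites of that color, subject to twins going to the same cloud. Each check $c$ then has sites $c_1,c_2,c_3$, and is incident to the three clouds that contain them. Call two checks \emph{adjacent} if they have adjacent sites. A check has at most nine neighbors.

For a set $Q$ of checks, let $\mathcal I(Q)$ be the bipartite incidence graph formed by $Q$ and all clouds incident to $Q$. Let $t=\lfloor(\log_{10}N)/24\rfloor$. Call a check \emph{good} if $\mathcal I(Q)$ is a tree, where $Q$ is the set of checks within distance $6t$ of it. Note that $|Q|\le K:=10^{6t}\le N^{1/4}$.

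\begin{lemma}\label{lem:good}
Each check is good with probability at least $1-6/\sqrt N$.
\end{lemma}

\begin{proof}
Explore $Q$ by breadth-first search, revealing all three sites of each check found. A step examines a site whose check is unknown, reveals that check, and then reveals its other two sites. Say that the step \emph{fails} if the new check is the twin of an earlier one, or if one of its other two sites is in a cloud already met. A step that does not fail attaches one new check and two new clouds to an old cloud, so the incidence graph remains a tree.

Condition on the history, with no failure so far. The law of each bijection is invariant under permuting the unrevealed sites of a cloud. A given twin of an earlier check therefore occupies the examined site with probability at most $1/(N-K)\le2/N$.

Suppose next that the new check belongs to a new pair. In each of the other two colors, the law is invariant under permuting the pairs that had no revealed member. A cloud holds $N/2$ pairs, so the new pair is in a given cloud with probability at most $(N/2)/(N^2/2-K)\le2/N$. At most $K$ clouds of each color have been met. Each step thus fails with probability at most $6K/N$, and there are at most $K$ steps.
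\end{proof}

\noindent{\bf The model.}
\emph{Retain} a pair of twins if both are good. By Lemma~\ref{lem:good}, we can fix a wiring with $M\ge N^2/4$ retained pairs. Put a spin $x_u$ on each site, and an extra spin $z_c$ on each retained check. There are $n\le4N^2$ spins. Define
\[
L_c=x_{c_1}+x_{c_2}+x_{c_3}-2z_c-s_c,\qquad
\Phi=\sum_{c\ \mathrm{retained}}L_c^2+\frac6\gamma\sum_{(u,v)\ \mathrm{cloud\ edge}}(x_u-x_v)^2.
\]
Some $z_c\in\{+1,-1\}$ gives $L_c=0$ if and only if $x_{c_1}x_{c_2}x_{c_3}=s_c$.

Let $U$ be the multilinear form of $-\Phi$, without its constant term. Its coefficients are bounded. Its graph $G$ consists of the clouds and one $K_4$ per retained check, so degrees are at most six. We describe each relaxation by the least value that it assigns to $\Phi$.

\medskip\noindent{\bf Full SOS.}
Consider retained twins $c,c'$ with $s_c=+1$, and put
\[
F_c=L_c^2+L_{c'}^2+3\sum_{a=1}^3(x_{c_a}-x_{c'_a})^2.
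\]
Within a cloud, the sites of twins form a matching. For real values $x_u$ with cloud average $\bar x$,
\[
\sum_{(u,v)\ \mathrm{matched}}(x_u-x_v)^2\le2\sum_u(x_u-\bar x)^2
\le\frac2\gamma\sum_{(u,v)\ \mathrm{edge}}(x_u-x_v)^2.
\]
Hence $\Phi-\sum F_c$, with one term per retained pair, is a sum of squares of linear forms. Next,
\[
2(z_{c'}-z_c-1)=L_c-L_{c'}-\sum_a(x_{c_a}-x_{c'_a}).
\]
By the Cauchy-Schwarz inequality, $3F_c-4(z_{c'}-z_c-1)^2$ is nonnegative for all real arguments. It is thus a sum of squares of affine forms. On the hypercube,
\[
(z_{c'}-z_c-1)^2=1+\tfrac12\big[(1+z_c)(1-z_{c'})\big]^2.
\]
Therefore $\SOS(4)$ assigns $\Phi$ a value of at least $4M/3\ge n/12$.

On the hypercube we also have $F_c\ge4$. This is clear if $x_{c_a}\ne x_{c'_a}$ for some $a$. Otherwise $L_c$ and $L_{c'}$ are even integers that are not both zero. As a nonnegative function of eight spins, $F_c-4$ is the square of a polynomial of degree at most eight. So $\SOS(16)$ certifies $\Phi\ge4M$. The assignment with all spins $+1$ attains this value, and $\SOS(16)$ is tight.

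\medskip\noindent{\bf Local distributions.}
It remains to give a PSOS solution in which $\Phi$ has value zero. A \emph{patch} is a single cloud, or a graph $\mathcal I(Q)$ that is a tree. For a patch $P$, give one spin to each of its clouds. Let $\mu_P$ be uniform on the assignments in which, for each check $c$ of $P$, the three incident spins have product $s_c$.

A patch can be grown from any subpatch by adding one check and two new clouds at a time. At each step, either of the new spins may be taken as a fresh uniform sign, and the other is then determined. This has three consequences for subpatches $P',P''$ of $P$.
\begin{enumerate}
\item[(a)] The marginal of $\mu_P$ on $P'$ is $\mu_{P'}$. Hence $L^2(\mu_{P'})\subseteq L^2(\mu_P)$.
\item[(b)] If $P'$ and $P''$ meet, then $P'\cap P''$ is a patch. Given its spins, those of $P'$ and of $P''$ are independent.
\item[(c)] If $P'$ and $P''$ are disjoint, their spins are independent. Indeed, the path between them contains a check, where the next cloud on the path can be given the fresh sign.
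\end{enumerate}

\begin{lemma}\label{lem:glue}
There are a Euclidean space $\mathcal H$ and linear isometries $\iota_P:L^2(\mu_P)\to\mathcal H$, one for each patch, with the following properties. If $P'\subseteq P$, then $\iota_P$ extends $\iota_{P'}$. The vector $\iota_P(1)$ does not depend on $P$.
\end{lemma}

\begin{proof}
A \emph{character} of $P$ is a signed product of cloud spins, viewed in $L^2(\mu_P)$. Characters span this space, and any two are orthogonal or equal up to sign.

Suppose that a nonconstant character is a function of the spins of $P'$, and also of those of $P''$. By (c), the two subpatches meet. By (b), the character is conditionally independent of itself given the spins of $P'\cap P''$, so it is a function of those spins. Each nonconstant character therefore has a unique smallest subpatch that determines it, which we call its \emph{core}. The core does not change when $P$ is enlarged.

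Introduce a unit vector $\be(P_0,\chi)$ for each patch $P_0$ and each character $\chi$ with core $P_0$, and one more unit vector $\be_0$. Require $\be(P_0,-\chi)=-\be(P_0,\chi)$, and make these vectors orthogonal otherwise. Let $\iota_P$ send $1$ to $\be_0$, and a character $\chi$ with core $P_0$ to $\be(P_0,\chi)$. It maps an orthonormal basis to an orthonormal family, and it is compatible with inclusion.
\end{proof}

\noindent{\bf The PSOS solution.}
Every vertex of $G$ belongs to one check, as a site or as its extra spin. Adjacent vertices belong to equal or adjacent checks. We attach a patch $P(B)$ to each ball $B$ of radius $t$ in $G$.

If $B$ contains a vertex of a retained check, fix one such check $c$. Let $P(B)=\mathcal I(Q)$, where $Q$ is the set of checks within distance $2t$ of $c$. This is a patch because $c$ is good, and it contains the checks of all vertices of $B$. Otherwise $B$ lies in one cloud, and we let $P(B)$ be that cloud.

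Define the spins of $B$ as functions on $P(B)$. Each $x_u$ is the spin of its cloud, and $z_c=(x_{c_1}+x_{c_2}+x_{c_3}-s_c)/2$. These functions take values in $\{+1,-1\}$. For $S\subseteq B$, let $\chi_S$ be the product of the spins in $S$, and set
\[
\bs_S=\iota_{P(B)}(\chi_S).
\]

We check that this does not depend on $B$. For $S=\emptyset$, this is part of Lemma~\ref{lem:glue}. Otherwise, two balls $B,B'$ that contain $S$ intersect. If one of their patches is a single cloud, it is contained in the other. If not, the chosen checks $c,c'$ are within distance $4t$. Both patches then lie in the patch formed by the checks within distance $6t$ of $c$. In either case, Lemma~\ref{lem:glue} shows that the two definitions agree.

For $S,T\subseteq B$ we have
\[
\<\bs_S,\bs_T\>=\E_{\mu_{P(B)}}[\chi_{S\triangle T}].
\]
The vectors are therefore feasible for PSOS of every degree, for any regions of diameter at most $t$. Each square in $\Phi$ is supported in a ball, and vanishes identically under the distribution of that ball. Thus $\Phi$ has value zero. Since $t\ge c\log n$ for large $N$, the theorem follows.\qed

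\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Take $k$ from Theorem~\ref{thm:main} with error $\eps/(2\Delta)$, so that $\CLP(k)\le\SA(d)+\eps n/2$. Consider the concave function
\[
F(\bb)=U(\bb)-\lambda\,\Err(\bb)
\]
on the product of simplices index by the regions. Clearly $\max F\ge\CLP(k)$. Since $|U(\bb)|=O(n)$, a maximizer has $\Err(\bb)=O(n/\lambda)$. By Lemma~\ref{lem:repair}, a sufficiently large constant $\lambda$ gives $\max F\le\CLP(k)+\eps n/4$.

Each region meets $O(1)$ others, so $\nabla F$ is Lipschitz with a constant $L=O(\lambda)$ that we fix independently of the model. The squared diameter of the domain is $O(n)$. Run projected gradient ascent with step $1/L$, starting from uniform beliefs $\bb^{(0)}$. After $T$ steps, the standard bound \cite[Theorem~3.1]{BT} gives
\[
\max F-F(\bb^{(T)})\le\frac{L\,\|\bb^{(0)}-\bb^*\|_2^2}{2T}=O(\lambda n/T),
\]
where $\bb^*$ is a maximizer. A sufficiently large constant $T$ thus gives $|F(\bb^{(T)})-\CLP(k)|\le\eps n/4$.

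The projection acts on each region separately, and the gradient at a region involves only the regions that meet it. Each term of $F(\bb^{(T)})$ is therefore determined by a ball of radius $O(kT)$, and takes a bounded number of operations to compute. Divide each term equally among the vertices of its regions. Let $h$ be the total assigned to a vertex, plus $\eps/4$. Then
\[
\OPT\le\CLP(k)\le\sum_ih\big(B_t(i)\big)\le\CLP(k)+\eps n/2\le\SA(d)+\eps n.
\]
\qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We construct feasible perturbations directly. Random projected directions are used as in \cite{MMMO}. Building up a prescribed Gram matrix by successive normal perturbations is an idea from Nash's embedding theorem \cite{Nash}.

Let $s=r-1$ and $\delta=12D^2/s<1$. Let $X$ be the Gram matrix of a local maximum $\bs$, and let $X^*$ be an optimal Gram matrix of unrestricted rank. Orthonormal vectors are feasible and have value zero. Hence $Y=(1-\delta)X^*+\delta I$ is feasible, with value $(1-\delta)\PSOS(d;\cR)$.

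The objective and the constraints involve only linked pairs and pairs that contain $\emptyset$. For $t\in(0,1)$, we will find vectors in $\reals^r$ whose Gram matrix equals $(1-t)X+tY$ on these pairs, and which tend to $\bs$ as $t\to0$. They are feasible. Local maximality then implies that the value of $X$ is at least that of $Y$, as claimed.

\medskip\noindent{\bf Removing the empty set.}
For $S\in\cS$, write $\bs_S=m_S\bs_\emptyset+\bt_S$, with $\bt_S\in\bs_\emptyset^\perp\cong\reals^s$. Let $y_S=Y_{\emptyset S}$. We keep $\bs_\emptyset$ fixed, and look for vectors $((1-t)m_S+ty_S)\bs_\emptyset+\bt'_S$. Expanding the inner products, the requirement on linked pairs becomes
\begin{align}\label{eq:target}
\<\bt'_S,\bt'_T\>=(1-t)\<\bt_S,\bt_T\>+t\,(Z+\delta I)_{ST},
\end{align}
where
\[
Z=(1-\delta)X^*_{\cS,\cS}-yy^{\sf T}+(1-t)(m-y)(m-y)^{\sf T}.
\]
Since $y=(1-\delta)X^*_{\cS,\emptyset}$, the Schur complement of $X^*$ shows that $Z\succeq0$. Also $Z_{SS}\le1+m_S^2-2m_Sy_S\le4$. All entries of $Z$ are therefore at most $4$ in absolute value.

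Start from $\bt'_S=\sqrt{1-t}\,\bt_S$. A \emph{normal step} adds to each $\bt'_S$ a vector $\bw_S$ that is orthogonal to the current $\bt'_T$ for every $T$ linked to $S$. On linked pairs, it changes the Gram matrix by exactly $\<\bw_S,\bw_T\>$.

\medskip\noindent{\bf Adding $Z$ approximately.}
Perform $K$ random normal steps. In each step, let $P_S$ project onto the orthogonal complement of the current vectors linked to $S$. Its codimension is at most $D$. Draw a uniform standard basis vector $\be$ of $\reals^s$, and an independent vector $\xi$ of uniform signs. Set
\[
\phi=Z^{1/2}\xi,\qquad\bw_S=\sqrt{t/K}\;\phi_SP_S\be.
\]
Given the earlier steps,
\[
\E\<\bw_S,\bw_T\>=\frac tK\,Z_{ST}\,\frac{\mathrm{Tr}(P_SP_T)}s,\qquad
s-2D\le\mathrm{Tr}(P_SP_T)\le s.
\]
Write the total change on linked pairs as $t(Z+H)$, and set $H_{ST}=0$ on the other pairs. The conditional means contribute at most $8D/s$ to $|H_{ST}|$. The remainder is a sum of martingale differences with variance $O(1/K)$. The constant here depends on $|\cS|$ but not on $t$. For a large $K$ independent of $t$, some outcome therefore satisfies $|H_{ST}|\le12D/s$ for all $S,T$. Fix that outcome.

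\medskip\noindent{\bf Correcting the error.}
Each row of $H$ has at most $D$ nonzero entries. So $\delta I-H$ is symmetric and diagonally dominant, with a nonnegative diagonal. It is a sum of at most $|\cS|^2$ matrices $\psi\psi^{\sf T}$, where each $\psi$ is bounded and supported on one index or one linked pair.

Treat these terms in turn. Choose a unit vector $\be$ orthogonal to the current vectors linked to the support of $\psi$. This is possible because there are at most $2D<s$ of them. The normal step $\bw_S=\sqrt t\,\psi_S\be$ adds exactly $t\psi\psi^{\sf T}$ on linked pairs.

After these steps, \eqref{eq:target} holds. The number of steps is bounded independently of $t$, and each moves the vectors by $O(\sqrt t)$. The resulting feasible vectors therefore tend to $\bs$ as $t\to0$.\qed

\end{document}
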